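# On the Minimax Rate for Choosing the Number of k-Spatial Medians: A Transition near $n=K(\log K)^{2/p}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Modified k-spatial medians clustering chooses the number of clusters by minimizing a weighted clustering cost over $k\le K$. We ask whether any rule can choose better from $n$ observations. For the weight $k^{1/p}$, a fixed dimension $p\ge2$ and arbitrary distributions on the unit ball, the procedure has regret $O(\sqrt{K/n})$. Let $\gamma>0$ and let $K$ be large. If $n\ge K(\log K)^{2/p+\gamma}$, this rate is minimax optimal, even among rules that report only a number of clusters. If $K\le n\le K(\log K)^{2/p-\gamma}$, the rate can be improved by a power of $\log K$. The same transition occurs in estimating the optimal clustering costs.

Keywords: Cluster analysis; k-spatial medians clustering; Minimax rate; Nonsmooth functional; Number of clusters.

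## 1. INTRODUCTION

Suppose that $n$ independent observations, with empirical distribution $F_n$, are drawn from a distribution $F$ on the closed unit ball $B$ of $R^p$, $p\ge2$. For a finite set $A$ of centers put

$$d_A(x)=\min_{a\in A}\|x-a\|,\qquad W(A,F)=\int d_A\,dF,\qquad W_k(F)=\min_{|A|\le k}W(A,F).$$

Given a weight function $w$ and a largest candidate $K$, the procedure of Jhun and Jin (2000)

(i) chooses $k_n$ to minimize $w(k)W_k(F_n)$ over $1\le k\le K$, and

(ii) forms clusters around a set $A_n\subset B$ of at most $k_n$ centers attaining $W_{k_n}(F_n)$.

Weights of this kind were used for k-means by Marriott (1971) and Krzanowski and Lai (1988). Jhun and Jin proved consistency for fixed $K$. Risk bounds for additive penalties were given by Fischer (2011) and by Godichon-Baggioni and Surendran (2022).

These results do not say whether minimizing the sample criterion is the best way to choose $k$. Lower bounds for finding centers, such as those of Bartlett et al. (1998), do not settle the question, because a good number of clusters may be found without locating any cluster.

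There is good reason to expect an improvement. The sample cost is biased downward, and $W_k$ is a nonsmooth function of many unknown masses. For familiar functionals of this type, bias correction beats substitution of $F_n$ by a logarithmic factor; see Lepski et al. (1999), Cai and Low (2011), Valiant and Valiant (2017) and Jiao et al. (2018).

The closest work is the preprint *Optimal rates for learning k-means* (arXiv:2612.45100). Besides rates for learning centers, it studies the optimal k-means cost in fixed dimension. At fixed accuracy it estimates the cost by discretizing and putting a price on centers. For larger samples it derives a lower bound from separate three-atom configurations whose cost has a kink. A sum of separate kinks, however, is exactly the kind of functional for which the logarithmic gain is available.

We show that for spatial medians the gain exists when $n/K$ is below $(\log K)^{2/p}$ and disappears completely above this level, up to an arbitrarily small change in the exponent. Above it, the procedure (i)–(ii) with $w(k)=k^{1/p}$ is minimax optimal up to a constant. To our knowledge, neither this exact rate nor the transition was known.

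The lower bound makes neighboring clusters interact so that they check an error-correcting code. It draws on secret sharing (Shamir, 1979), concatenated codes (Forney, 1966), the use of linear codes in lower bounds for testing (Ben-Sasson et al., 2005), and the encoding of logical constraints by point sets (Megiddo and Supowit, 1984). The improved estimator uses shifted grids (Hochbaum and Maass, 1985), prices as in the preprint above, and deconvolution kernels (see Fan, 1991).

## 2. MINIMAX CHOICE OF THE NUMBER OF CLUSTERS

We use the weight $w(k)=k^{1/p}$ and write $\overline W_k(F)=k^{1/p}W_k(F)$. When $F$ has a density, $\overline W_k(F)$ has a positive finite limit (Graf and Luschgy, 2000, Theorem 6.2). Hence $1/p$ is then also the limit, as $K\to\infty$, of the population exponent proposed by Jhun and Jin.

Let $\mathcal F_p$ be the class of all distributions on $B$. Define the minimax regret of selection and the minimax error of estimation by

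$$\mathcal S(n,K)=\inf_{\hat k}\sup_{F\in\mathcal F_p}E\Big[\overline W_{\hat k}(F)-\min_{k\le K}\overline W_k(F)\Big],$$

$$\mathcal E(n,K)=\inf_{\hat W}\sup_{F\in\mathcal F_p}E\max_{k\le K}k^{1/p}\,|\hat W_k-W_k(F)|.$$

The infima are over all rules based on $n$ observations, possibly randomized, with $\hat k\in\{1,\dots,K\}$. Minimizing an estimated criterion shows that $\mathcal S\le2\mathcal E$.

The first theorem bounds the error of the procedure (i)–(ii), including that of its centers.

**Theorem 2.1.** *Let $p\ge2$. There is $C_p<\infty$ such that, for all $n\ge K\ge1$ and $F\in\mathcal F_p$,*

$$E\max_{k\le K}|\overline W_k(F_n)-\overline W_k(F)|\le C_p\sqrt{K/n},$$

$$E\Big[k_n^{1/p}W(A_n,F)-\min_{k\le K}\overline W_k(F)\Big]\le C_p\sqrt{K/n}.$$

**Proof:** See Appendix. □

The main result is that this rate cannot be improved once the sample is slightly larger than $K$.

**Theorem 2.2.** *Let $p\ge2$ and $\gamma>0$. There are $c_p>0$ and $K_0=K_0(p,\gamma)$ such that, if $K\ge K_0$ and $n\ge K(\log K)^{2/p+\gamma}$, every rule $\hat k$ satisfies*

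$$\sup_{F\in\mathcal F_p}P\Big\{\overline W_{\hat k}(F)-\min_{k\le K}\overline W_k(F)\ge c_p\sqrt{K/n}\Big\}\ge\frac13 .$$

*The same bound holds for the absolute error of any estimator of the single number $\overline W_K(F)$. Consequently, in this range,*

$$\mathcal S(n,K)\asymp\mathcal E(n,K)\asymp\sqrt{K/n},$$

*with constants depending only on $p$.*

**Proof:** See Appendix. □

The exponent $2/p$ is the right one.

**Theorem 2.3.** *Let $p\ge2$ and $0<\gamma\le2/p$. There is $K_0=K_0(p,\gamma)$ such that, if $K\ge K_0$ and $K\le n\le K(\log K)^{2/p-\gamma}$, then*

$$\mathcal S(n,K)\le2\,\mathcal E(n,K)\le(\log K)^{-\gamma/20}\sqrt{K/n}.$$

**Proof:** See Appendix. □

**Origin of the exponent**

The following heuristic guides both proofs. Put $q=n/K$. The data determine the mass of a cluster to relative accuracy $q^{-1/2}$. In a region $\ell$ clusters wide, undetected changes of mass are worth $\ell^pq^{-1/2}$, while cutting the region off from its surroundings costs $\ell^{p-1}$. So clusters can act together in groups of size up to $q^{p/2}$, and no more.

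Correcting the bias of a group multiplies the variance by an exponential of its size. Averaging over the groups absorbs a power of $K$. The transition therefore occurs when $q^{p/2}$ is about $\log K$.

## 3. EXAMPLES

Two small configurations illustrate the lower bound. In both we charge a price of one for each center.

**Example 3.1** Put an atom of mass $m$ at a point $v$, and a heavier atom, called its anchor, at distance $0.1$. The least value of cost plus price is $1+\min(1,m/10)$. For many widely separated pairs these values add. The result is a sum of kinks, to which the bias corrections mentioned in Section 1 apply. □

**Example 3.2** Take two such pairs, with atoms of mass near $10$ at $u=(0,0)$ and $v=(1,0)$ and very heavy anchors at $(0,0.1)$ and $(1,0.1)$. Add a light atom of mass $\eta$ at $(1/2,0)$. An atom carrying more than half the mass of a cluster is its spatial median, so the light atom moves no center at all.

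Write $x_u=1$ if $u$ is not a center and $x_u=0$ if it is, and similarly for $v$. The light atom costs exactly

$$\eta\{0.5+(\sqrt{0.26}-0.5)\,x_ux_v\}.$$

Products of this kind can express any Boolean constraint. □

## 4. CONCLUSIONS

For the weight $k^{1/p}$, fixed $p\ge2$, large $K$ and $n\ge K(\log K)^{2/p+\gamma}$, modified k-spatial medians clustering chooses the number of clusters at the minimax rate over distributions on a ball. In this range, choosing the number is as hard as finding the number and the centers together. For $K\le n\le K(\log K)^{2/p-\gamma}$, a faster rate is attainable.

These are worst-case results, the difficult distributions have atoms, and computation is not considered. We do not determine the exact rate at or below the transition, and we do not treat a data-dependent weight. The lower bound uses the property of spatial medians seen in Example 3.2, so its extension to k-means remains open.

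## APPENDIX

Constants $c,C$, and those in $O(\cdot)$, depend only on $p$. We write $Fg=\int g\,dF$ and $q=n/K$. By comparison of volumes, for $t\ge1$ every subset of $B$ has a $4t^{-1/p}$-net consisting of at most $t$ of its points.

**Lemma A.1.** *Let $G\in\mathcal F_p$ and let $A\subset B$ attain $W_k(G)$. Then*

$$W_k(G)\le4k^{-1/p},\qquad W_k(G)-W_{k+1}(G)\le Ck^{-1-1/p},\qquad G(d_A>s)\le C(k^{-1/p}/s)^{p+1}.$$

**Proof:** A net gives the first bound. For the second, take $k+1$ optimal centers and an $8k^{-1/p}$-net consisting of at most half of them. One of the other centers has a cluster of mass at most $2/(k+1)$; delete it.

For the third, let $s\le2$ and add to $A$ an $s/2$-net of $B$ with at most $(8/s)^p$ points. This saves at least $(s/2)G(d_A>s)$. By the second bound it saves at most $C(8/s)^pk^{-1-1/p}$. □

Let $h=\kappa^{-1/p}$. Rounding centers to a $u$-net shows that $\{d_A:A\subset B,\ |A|\le\kappa\}$ has entropy at most $C\kappa\log(2+h/u)$ at radius $u$ in the supremum norm. For any class with this entropy bound whose members are bounded by $\sigma$, Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives

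$$E\sup_g|(F_n-F)g|\le C\sigma\sqrt{\kappa\log(2+h/\sigma)/n}.\tag{A.1}$$

### Proof of Theorem 2.1

Let $A_k^*$ and $\hat A_k$ be optimal subsets of $B$ for $F$ and $F_n$. Since $p+1>2$, Lemma A.1 gives $Fd_{A_k^*}^2\le Ck^{-2/p}$. Bounding a maximum by a root sum of squares,

$$E\max_{k\le K}k^{1/p}|(F_n-F)d_{A_k^*}|\le C\sqrt{K/n}.\tag{A.2}$$

For the other direction we use relative deviations. For a finite class $\mathcal C$ of sets put

$$Z=\max_{S\in\mathcal C}\frac{(F(S)-F_n(S))_+}{\sqrt{F(S)}},$$

with $0/0=0$. Chernoff's bound gives $P(Z>z)\le|\mathcal C|e^{-nz^2/2}$. Hence

$$EZ^2\le2(1+\log|\mathcal C|)/n,\qquad F(S)-F_n(S)\le Z\sqrt{F_n(S)}+Z^2.\tag{A.3}$$

Fix a power of two $\kappa\le2K$, and put $h=\kappa^{-1/p}$ and $\delta=\sqrt{\kappa/n}$. The bounds that follow are simultaneous for $\kappa/2<k\le\kappa$.

Round $\hat A_k$ to a fixed $h$-net of $B$, obtaining $A'$. By (A.1), this changes $(F-F_n)d_{\hat A_k}$ by at most a random quantity of mean $Ch\delta$. By Lemma A.1,

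$$F_n(d_{A'}>s)\le C\min(1,h/s)^{p+1}.$$

Now write $(F-F_n)d_{A'}=\int_0^2(F-F_n)(d_{A'}>s)\,ds$.

For each $s\le h/\delta$ there are at most $e^{C\kappa}$ possible sets $\{d_{A'}>s\}$. By (A.3), this range of $s$ contributes in expectation at most

$$C\int_0^{h/\delta}\big\{\delta\min(1,h/s)^{(p+1)/2}+\delta^2\big\}\,ds\le Ch\delta .$$

For $s>h/\delta$, round $A'$ to a fixed $s/4$-net, obtaining $A''$. The set $S=\{d_{A''}>3s/4\}$ contains $\{d_{A'}>s\}$ and is contained in $\{d_{A'}>s/2\}$. There are at most $\exp(Cs^{-p})$ such sets, and (A.3) gives $F(S)\le2F_n(S)+2Z^2$. This range therefore contributes at most

$$C\int_{h/\delta}^\infty\{(h/s)^{p+1}+s^{-p}/n\}\,ds\le Ch\delta .$$

Summing over $\kappa$ gives

$$E\max_{k\le K}k^{1/p}\big((F-F_n)d_{\hat A_k}\big)_+\le C\sqrt{K/n}.\tag{A.4}$$

Let $\Xi$ be the larger of the maxima in (A.2) and (A.4). For all $k\le K$,

$$\overline W_k(F)\le k^{1/p}W(\hat A_k,F)\le\overline W_k(F_n)+\Xi\le\overline W_k(F)+2\Xi .$$

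Both assertions follow. □

### Two lemmas for Theorem 2.2

A *local system* on a cube of $Z^p$ consists of binary variables, called bits, and constraints. Each is attached to a lattice point, with at most $C$ at any point. A constraint involves only bits at its own point and at neighboring points. For an assignment $x$, let $\mathrm{viol}(x)$ be the number of violated constraints.

Some bits are designated *data bits*. A *word* $z$ is an assignment to these, and $|x-z|$ is the number of data bits on which $x$ and $z$ differ.

**Lemma A.2.** *There are $\alpha>0$ and integers $M_L\to\infty$, depending only on $p$ and satisfying $M_{L+1}=M_L^{1+o(1)}$, with the following property. For $M=M_L$ there are a local system on a cube of side at most $CM^{1/p}$, having at least $M$ data bits, and two laws $\Pi_0,\Pi_1$ on words such that:*

*(i) Under either law, exactly half of the entries of the word are 1. Every word in the support of $\Pi_0$ extends to an assignment with no violation.*

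*(ii) For every $z$ in the support of $\Pi_1$ and every assignment $x$,*

$$|x-z|+R\,\mathrm{viol}(x)\ge M/4,\qquad\text{where }R=M^{1/p+o(1)}.$$

*(iii) Reveal each entry of the word independently with probability $\alpha$. The laws of the revealed information under $\Pi_0$ and $\Pi_1$ are within $e^{-T}$ in total variation, where $T=M^{1-o(1)}$.*

**Proof:** *Step 1: the words.* For $i\ge1$ put

$$r_i=2^{(i+2)^2},\qquad t_i=2^{-i}r_i^p,\qquad P_i=r_1\cdots r_i,\qquad T_i=t_1\cdots t_i .$$

Set $P_i=T_i=1$ for $i\le0$, and take $M=P_L^p$ and $T=T_L$. We have $\log M\asymp L^3$, whereas $\log(M/T)$ and $\log(M_{L+1}/M_L)$ are $O(L^2)$.

Consider a tree with leaves at level 0 and root at level $L$. The children of a node of level $i$ are indexed by the field $\mathbb F_i$ with $r_i^p$ elements, so there are $M$ leaves. A node of level $i$ carries a symbol in $\mathbb F_{i+1}$, that is, $e_i=p(i+3)^2$ bits. Since $e_i\le2e_{i-1}$, we may fix an injection $\mathbb F_{i+1}\to\mathbb F_i^2$ that is linear over the binary field.

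Given the symbol of a node of level $i\ge1$, form a polynomial over $\mathbb F_i$ of degree at most $t_i$. Its coefficients of degrees $t_i-1$ and $t_i$ are the image of the symbol. The other $t_i-1$ coefficients are independent and uniform. Give the values of the polynomial to the children as their symbols. This rule has three properties.

* Any $t_i-1$ children have independent uniform symbols, whatever the parent's symbol.
* Two lists of children's symbols arising from different parent symbols agree in at most a fraction $2^{-i}$ of their places.
* The admissible combinations of a symbol and its children's symbols form a binary linear space on $b_i=e_i+r_i^pe_{i-1}$ bits. It is described by at most $b_i$ parity checks.

Start from root symbol 0 for $\Pi_0$ and root symbol 1 for $\Pi_1$. The word lists the bits of all leaf symbols together with their complements. The data bits indexing the complements will occur in no constraint.

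*Step 2: proof of (iii).* Call a leaf *exposed* if one of its $2e_0$ entries is revealed. Call a node of level $i$ exposed if at least $t_i$ of its children are exposed. Given the revealed positions, the law of the revealed entries below an unexposed node does not depend on its symbol. This follows by induction from the first property above.

The probability $\pi_i$ of exposure at level $i$ satisfies $\pi_0\le2e_0\alpha$ and $\pi_i\le(r_i^p\pi_{i-1})^{t_i}$. Therefore

$$\frac{\log\pi_L}{T_L}\le\log(2e_0\alpha)+\sum_{i\ge1}\frac{p\log r_i}{T_{i-1}}.$$

The series converges, so the right side is at most $-1$ for a small fixed $\alpha$.

*Step 3: the layout.* Put $\sigma_i=P_{i-2p}$. A *tile of level $i$* is a cube of side $\sigma_i$ aligned with $\sigma_iZ^p$.

Each node of level $i$ will occupy a cube whose side $S_i$ and position are multiples of $\sigma_{i+1}$. Along its lower face in the first coordinate lie $e_i$ distinct tiles of level $i+1$. These are its *pads*, one for each bit of its symbol. A leaf occupies a cube of side $S_0=2e_0$, and its pads are lattice points holding its data bits.

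For $i\ge1$, arrange the children in an $r_i\times\cdots\times r_i$ array. In each coordinate direction, precede each of the $r_i$ slabs of children by a corridor of $b_i$ layers of level-$i$ tiles. In front of the array, in the first coordinate, add a slab of thickness $\sigma_{i+1}$ and place the node's pads in it, adjacent to the array. There is room because $e_i\sigma_{i+1}\le r_ib_i\sigma_i$. After rounding up to a multiple of $\sigma_{i+1}$,

$$S_i\le r_i(S_{i-1}+b_i\sigma_i)+2\sigma_{i+1}.$$

Here $b_i=r_i^{p+o(1)}$, while $P_{i-1}/\sigma_i$ and $P_i/\sigma_{i+1}$ are $r_i^{2p-1+o(1)}$. Dividing by $P_i$ and summing shows that $S_L\le CP_L$.

We next describe the node's bits and constraints as if its tiles were single points.

For $1\le a\le b_i$, let *channel $a$* be the union of the $a$th layers of all its corridors. It is connected because $p\ge2$. Give each of its tiles a bit, and require neighboring bits to be equal. Assign the channels to the $b_i$ bits of the node's and children's symbols.

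Join each child's pad to the corresponding channel by a straight row of tiles in the first coordinate direction, starting in the pad and carrying equal bits. Fill each of the node's own pads with equal bits, one per level-$i$ tile, and join it to its channel in the same way.

Finally, assign to each parity check its own row of tiles across the first corridor. This row meets every channel. Let it carry the running parity, required to end at zero. At the root, use checks that also force the symbol to be zero. Each tile carries at most $C$ bits and constraints.

*Step 4: replication.* Let

$$J_i=\{j\in(Z/\sigma_iZ)^p:\ j_1+\cdots+j_p=0\},\qquad|J_i|=\sigma_i^{p-1}.$$

For each $j\in J_i$ make one copy of the node's bits and constraints. Copy $j$ places those of a tile at the point of that tile congruent to $j$. Values needed by a neighboring tile are relayed along the connecting lattice segment by equality constraints.

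In a child's pad, the point congruent to $j$ also holds a pad bit of the child's copy $j\bmod\sigma_{i-1}$. Require the two bits to be equal, and count this constraint as part of the parent's copy.

Every lattice line parallel to an axis meets exactly one residue class in $J_i$. Different nodes use disjoint regions except in pads, which are used by two nodes. Thus we have a local system. Giving all copies the values from a labeled tree with root symbol 0 proves (i).

*Step 5: proof of (ii).* Fix $x$ and choose $j$ uniformly from $J_L$. At each node of level $i\ge1$ select copy $j\bmod\sigma_i$, which is uniform on $J_i$. Call the node *faulty* if this copy has a violated constraint. Let $Y$ be the sum, over faulty nodes, of the number of leaves below them. Then $EY\le R\,\mathrm{viol}(x)$, where

$$R=\max_{1\le i\le L}P_i^p/\sigma_i^{p-1}=P_L2^{O(L^2)}=M^{1/p+o(1)}.$$

Fix $j$ with $Y\le R\,\mathrm{viol}(x)$. Assign symbol 0 to the root. Assign to every other node the pad bits that its parent's selected copy reads. At a node that is not faulty, the assigned symbols form an admissible combination.

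Compare these symbols with those that generated $z$; they differ at the root. Suppose they differ at a node of level $i$. We claim that the number of differing leaves below it, plus the contribution of its subtree to $Y$, is at least $P_i^p\prod_{l=1}^i(1-2^{-l})$. This is immediate for a leaf or a faulty node. Otherwise it follows by induction from the second property in Step 1. Since $\prod_{l\ge1}(1-2^{-l})>1/4$, (ii) follows. □

**Lemma A.3.** *For a local system on a cube of side $S$, there is a graph drawn in a cube of side $CS$ in $R^p$ with the following properties.*

*(i) Degrees are at most 3. Edges are parallel to the axes and have lengths in $[1,1.2]$. Each vertex is at distance at least 1 from every other vertex and from every edge not incident to it.*

*(ii) The bits of the system are identified with some of the vertices. There is a function*

$$H(x)=h_0+\sum_vh_vx_v+\sum_{\text{edges }uv}J_{uv}x_ux_v,\qquad x_v\in\{0,1\},$$

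*with $|h_v|\le C$, $0\le J_{uv}\le C$ and $|h_0|$ at most $C$ times the number of vertices, such that $H(x)\ge\mathrm{viol}(x)$. Every assignment of the system without violations extends to one with $H=0$.*

**Proof:** Give each lattice point a cubical cell. In it, compute each of its constraints by a circuit of NAND gates. Wires to neighboring cells pass through prescribed points of the faces.

For $p\ge3$ no crossings are needed. For $p=2$ replace each crossing by the planar circuit that computes $c=a\oplus b$ and then $a\oplus c$ and $b\oplus c$. Each exclusive or is a planar circuit of four NAND gates (see McColl, 1981).

Represent each wire, with its branches, by a tree of degree at most 3 whose edges demand equality. Represent the demand that an output $x$ be 1 by the term $1-x$. Represent a gate with inputs $x,y$ and output $z$ by a triangle with the term

$$xy+2xz+2yz-2x-2y-3z+3 .$$

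This is 0 when the gate is correct and at least 1 otherwise.

Draw all edges as disjoint polygonal paths with segments parallel to the axes. There are finitely many types of cell. After one fixed enlargement, every path can therefore be subdivided as in (i), with its bends as vertices and with either parity for the number of pieces.

Give an equality edge an even number of pieces, each carrying the term $(x+y-1)^2=2xy-x-y+1$. Give a side $uv$ of a triangle an odd number of pieces. Its last piece $u'v$ carries the original product term with $u'$ in place of $u$. Each other piece carries $3(x+y-1)^2$. If $x_{u'}\ne x_u$, the product term falls by at most 2 and the path costs at least 3. So the subdivided triangle costs at least as much as the original one, and equality can be attained.

The sum of all terms vanishes on the natural extension of a satisfying assignment. Each violated constraint forces an incorrect gate, wire or output in its own or a neighboring cell. Multiplying the sum by a constant gives $H$. □

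### Proof of Theorem 2.2

*Step 1: the distributions.* Take the least $L$ for which $T\ge2\log K$ in Lemma A.2. Then $M=(\log K)^{1+o(1)}$ and $R=(\log K)^{1/p+o(1)}$. Put $\tau=c_1q^{-1/2}$, where $c_1\le1$ is chosen in Step 5. The assumption on $n$ gives $\tau R\le1$ for large $K$.

The graph supplied by Lemma A.3 has between $M$ and $CM$ vertices. Take disjoint copies with $N$ vertices in total, where $K/13\le N\le K/12$. Let $H$ now denote the sum of their functions. Under hypothesis $b\in\{0,1\}$, draw the words of the copies independently from $\Pi_b$, and call the combined word $z$. Put

$$\Omega(z)=\min_x\{H(x)+\tau|x-z|\}.$$

The two lemmas give, for some $c_2>0$ depending only on $p$,

$$\Omega(z)=0\ \text{ under hypothesis 0},\qquad c_2\tau N\le\Omega(z)\le\tau N\ \text{ under hypothesis 1}.\tag{A.5}$$

Add $N$ isolated vertices with $h_v=0$, and $N'=K-3N$ further points called *free anchors*. Place the copies, the isolated vertices and the free anchors at mutual distances at least 10 in a ball of radius $CK^{1/p}$.

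Give each vertex $v$ an anchor at distance $0.1$, in a signed coordinate direction not used by its edges. Such a direction exists because $2p>3$. The total number of anchors is $k_1=2N+N'=K-N$.

Let $D(y)$ be the distance from $y$ to the nearest anchor. For the midpoint $y$ of an edge $uv$, put $g_{uv}=D(y)-\|u-v\|/2$. Then $g_{uv}\ge0.008$ and $D(y)\le0.7$. All vertices other than $u,v$ are at distance at least 1 from $y$.

Let $\epsilon$ be a small constant and $\Gamma$ a large one. Put $f_v=1-2z_v$ at data vertices and $f_v=0$ elsewhere. For $\theta\in[0,2p]$, define a measure $\mu$ with

* mass $m_v=10(1+\epsilon h_v+\epsilon\tau f_v)\in[5,20]$ at each vertex $v$, and mass $\Gamma-m_v$ at its anchor;
* mass $\epsilon J_{uv}/g_{uv}$ at the midpoint of each edge;
* mass $\Gamma$ at each free anchor, and mass $\theta$ spread uniformly on the unit sphere around it.

The total mass is of order $K$ and does not depend on $z$. Normalizing the mass and shrinking the support into $B$ gives $F_z\in\mathcal F_p$. In Steps 2–4, $W_k$ means $W_k(\mu)$.

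Let $A_x$ consist of all anchors and all vertices with $x_v=0$. Since $\sum f_vx_v=|x-z|-\sum z_v$ and $\sum z_v$ is constant,

$$W(A_x,\mu)=\sum_vx_v+\epsilon\{H(x)+\tau|x-z|\}+\theta N'+c_0.\tag{A.6}$$

Here $c_0=O(\epsilon N)$ does not depend on $x$, $z$ or $\theta$.

*Step 2: optimal centers.* We claim that for $1\le\lambda\le4p$, the minimum of $W(A,\mu)+\lambda|A|$ over all finite $A\subset R^p$ is attained at some $A_x$.

Take a minimizer $A$ with the fewest points. Every anchor is within $\lambda/(\Gamma-20)\le0.1$ of $A$, since otherwise it would pay to add it. Thus every support point is within $1.1$ of $A$. Anchors are at least $0.8$ apart. So the cluster of an anchor contains no other anchor, and its remaining mass is at most a constant independent of $\Gamma$. For large $\Gamma$ the anchor carries more than half of the mass, and is therefore the center.

Let $a$ be any other center. Deleting it increases the cost by more than 1. The increase is at most the integral of $D(y)-\|y-a\|$ over its cluster, on which $\|y-a\|\le D(y)\le1$.

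Suppose this cluster meets one of the spheres; it then lies in that sphere. Taking the free anchor as origin, on the cluster we have

$$1-\|y-a\|\le2\langle y,a\rangle-\|a\|^2\le\langle y,a/\|a\|\rangle_+^2 .$$

The increase is then at most $\theta/(2p)\le1$, a contradiction.

Midpoints contribute only $O(\epsilon)$. So the cluster contains a vertex $v$, with $\|v-a\|\le0.1$. It contains no other vertex, and its remaining mass is $O(\epsilon)$. Hence $a=v$, which proves the claim.

Take $\lambda=1$. The isolated vertices can be made centers or not without changing cost plus price. Thus some minimizer has exactly $K$ centers, and

$$W_K=N+\epsilon\Omega(z)+\theta N'+c_0,\qquad W_k\ge W_K+K-k\quad(k\ge1).\tag{A.7}$$

By (A.6), making one more vertex a center saves at most $\lambda_0=1+C\epsilon$. So for $\lambda_0\le\lambda\le4p$ the anchors alone form a minimizer, and

$$W_{k_1}=2N+\theta N'+O(\epsilon N),\qquad W_k\ge W_{k_1}-\lambda(k-k_1)\quad(k\ge1).\tag{A.8}$$

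By Lemma A.2(i), $W_{k_1}$ does not depend on $z$.

*Step 3: a near tie.* Put $\Lambda(k)=k^{1/p}W_k$. Under hypothesis 0, the quantity $K^{-1/p}\{\Lambda(K)-\Lambda(k_1)\}$ is a nonrandom affine function of $\theta$. For small $\epsilon$ it is below $-N/2$ at $\theta=0$. At $\theta=2p$ it is at least

$$2NN'/K-N-O(\epsilon N)>0,$$

because $1-(k_1/K)^{1/p}\ge N/(pK)$ and $N'\ge3K/4$.

Put $\Delta_0=c_2\epsilon\tau NK^{1/p}/2$. By (A.5) and (A.7), we can fix $\theta\in[0,2p]$, independently of $z$, so that

$$\Lambda(K)=\Lambda(k_1)-\Delta_0\ \text{ under hypothesis 0},\qquad\Lambda(K)\ge\Lambda(k_1)+\Delta_0\ \text{ under hypothesis 1}.\tag{A.9}$$

In both cases $|\Lambda(K)-\Lambda(k_1)|=O(\epsilon NK^{1/p})$.

*Step 4: the other values of $k$.* Put $k_2=(k_1+K)/2$. We show that

$$\Lambda(k)\ge\Lambda(k_1)\ \ (1\le k\le k_2),\qquad\Lambda(k)\ge\Lambda(K)\ \ (k_2<k\le K).\tag{A.10}$$

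Note that $W_{k_1}\le2pk_1$.

First let $k\le k_1/2$. The $i$th nearest anchor to any point is at distance at least $0.4(i^{1/p}-1)$. So a cluster with $j\ge1$ anchors costs at least $c\Gamma(j-1)^{1+1/p}$. Jensen's inequality gives $\Lambda(k)\ge c\Gamma(k_1-k)^{1+1/p}$, which exceeds $\Lambda(k_1)$ for large $\Gamma$.

Next let $k=(1-u)k_1$ with $0\le u\le1/2$. By (A.8) with $\lambda=4p$,

$$\Lambda(k)\ge(1-u)(1+2u)\Lambda(k_1)\ge\Lambda(k_1).$$

Finally, on $[k_1,K]$ both

$$\Lambda_-(k)=k^{1/p}\{W_{k_1}-\lambda_0(k-k_1)\}\quad\text{and}\quad\Lambda_+(k)=k^{1/p}(W_K+K-k)$$

are lower bounds for $\Lambda$. Their second derivatives are at most $-(2/p)K^{1/p-1}$. So at $k_2$ each exceeds the mean of its endpoint values by at least $cNK^{1/p}$. All four endpoint values lie within $O(\epsilon NK^{1/p})$ of one another. For small $\epsilon$ it follows that $\Lambda_-(k_2)\ge\Lambda(k_1)$ and $\Lambda_+(k_2)\ge\Lambda(K)$. Concavity on the two half intervals completes (A.10).

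Passing from $\mu$ to $F_z$ divides $\Lambda$ by a fixed number of order $K^{1+1/p}$. By (A.9) and (A.10), a choice $\hat k\le k_2$ has regret at least $c\tau$ under hypothesis 0. A choice $\hat k>k_2$ has regret at least $c\tau$ under hypothesis 1. Also, $\overline W_K(F_z)$ is constant under hypothesis 0 and larger by at least $c\tau$ under hypothesis 1.

*Step 5: the hypotheses cannot be distinguished.* Observe a Poisson number of points with mean $2n$. Only the counts at data vertices and their anchors have laws depending on $z$. Given $z$, these counts are independent Poisson variables with means of order $q$. Changing $z_v$ changes two of the means by $O(q\tau)$.

Poisson laws with means $a,b$ are within $|\sqrt a-\sqrt b|$ in total variation. So the two possible laws of the pair of counts at $v$ are within $C\tau\sqrt q=Cc_1$. Choose $c_1$ so that this is at most $\alpha$.

These laws can then be written as $(1-\alpha)\nu_v+\alpha\nu_{v,z_v}$, where $\nu_v$ does not depend on $z$. Thus the sample can be simulated from the revealed information in Lemma A.2(iii). Its laws under the two hypotheses are within $Ke^{-T}\le1/K$.

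The Poisson sample contains at least $n$ observations with probability $1-o(1)$. Hence every test based on $n$ observations errs with probability at least $1/3$ under one of the hypotheses. Applying this to the test $\{\hat k>k_2\}$, and to a threshold test on an estimator of $\overline W_K$, proves both lower bounds. The matching upper bounds follow from Theorem 2.1. □

### Proof of Theorem 2.3

Throughout, $K$ is large. Put

$$h=K^{-1/p},\qquad\Delta=hq^{-1/2},\qquad t=\lceil(\log K)^{\gamma/15}\rceil,\qquad\epsilon=t^{-p}.$$

For $k<K/t^2$ use $W_k(F_n)$. By Theorem 2.1, its expected maximal weighted error is at most $Cq^{-1/2}/t$. It suffices to estimate $W_k=W_k(F)$ for $K/t^2\le k\le K$ with expected maximal error $C\Delta\sqrt{\log t}/t$. From now on $k$ is in this range.

*Step 1: separate blocks.* Choose $\ell\in[t^4\sqrt q,\,2t^4\sqrt q)$ so that $\ell t$ is a power of two. Take a shifted grid of cubes of side $\ell h$, and call those meeting $B$ *blocks*. Divide each block into $m=(\ell t)^p$ *cells* of side $h/t$. The assumption on $n$ gives

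$$m/\epsilon^2\le2^pt^{7p}q^{p/2}=o(\log K).\tag{A.11}$$

A *configuration* $A$ consists of a set $A_Q$ of at most $\sqrt K$ points in the closure of each block $Q$. Write $|A|=\sum|A_Q|$, and put

$$D_A(x)=\min\{d_{A_Q}(x),\ \mathrm{dist}(x,\partial Q)+h\}\quad(x\in Q),\qquad U_k=\min_{|A|\le k}FD_A,$$

with $d_\emptyset=\infty$. The function $D_A$ is 1-Lipschitz on each block and is at most $\ell h$.

The faces of the blocks have an $h$-net of at most $CK/\ell$ points. Adding this net to $A$ gives centers with cost at most $FD_A$. By Lemma A.1, each center beyond the $k$th lowers the optimal cost by at most $Ct^3h/K$. Hence, for every shift,

$$U_{k+\lfloor\sqrt K\rfloor}\ge W_k-C\Delta/t.\tag{A.12}$$

Conversely, distribute an optimal set $A^*$ for $W_k$ among the blocks. A point separated from its nearest center pays at most $h$ more. Under a uniform shift, this happens with probability at most $p\,d_{A^*}(x)/(\ell h)$. If a block receives more than $\sqrt K$ centers, replace them by a net of the block. This adds at most $C\ell hK^{-1/(2p)}$ to the total cost. Since $W_k\le4th$,

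$$\text{the average of }U_k\text{ over shifts is at most }W_k+C\Delta/t.\tag{A.13}$$

Fix the shift until the end of Step 4.

*Step 2: reducing Poisson noise.* Let $\psi$ be a radial probability density on $R^2$ whose Fourier transform is smooth and supported in the unit disc. Define $\Psi$ by

$$\widehat\Psi(\omega)=\widehat\psi(\epsilon\omega)\,e^{\|\omega\|^2/4}.$$

Then $\Psi$ is radial and $\int\Psi=1$. Bounding the derivatives of $\widehat\Psi$ up to order six gives

$$\int(1+\|w\|^2)|\Psi(w)|\,dw\le e^{C/\epsilon^2}.\tag{A.14}$$

Let $\xi$ have density $\psi$ and let $\zeta$ be $N(0,I_2/2)$. The convolution of $\Psi$ with the density of $\zeta$ is the density of $\epsilon\xi$.

Given a Poisson count $Y$ with mean $y$, draw $G$ from the standard gamma law with shape $Y+1$. By the Poisson mixture representation of the noncentral chi-square law, $G$ is distributed as $\|(\sqrt y,0)+\zeta\|^2$. Put

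$$\phi(v)=\|v\|^2-\epsilon^2E\|\xi\|^2,\qquad\tilde y=\phi\big((\sqrt y,0)+\epsilon\xi\big).$$

Since $\Psi$ is radial, every Lipschitz function $g$ satisfies

$$E\int g\big(\phi((\sqrt G,0)+w)\big)\Psi(w)\,dw=Eg(\tilde y).\tag{A.15}$$

Moreover $E\tilde y=y$ and $\mathrm{Var}\,\tilde y\le C(\epsilon^2y+\epsilon^4)$. With a product kernel, (A.15) holds for functions of several independent counts.

*Step 3: an auxiliary criterion.* Let $F'$ be the empirical distribution of $\lfloor n/2\rfloor$ observations. From the rest take a Poisson number with mean $n'=n/4$. If too few remain, which has probability at most $e^{-cn}$, report zero. This event contributes negligibly to the risk.

The Poisson counts in the cells are independent, with means $y_i=n'F(\text{cell }i)$. Let $\tilde y_i$ be independent variables as in Step 2. They are used only in the analysis. Let $a_i$ be the midpoint of cell $i$, and put $\rho_A(x)=D_A(x)-D_A(a_i)$ on that cell. Define

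$$\tilde U(A)=F'\rho_A+\frac1{n'}\sum_i\tilde y_iD_A(a_i),\qquad\tilde U_k=\min_{|A|\le k}\tilde U(A).$$

Then

$$\tilde U(A)-FD_A=(F'-F)\rho_A+\frac1{n'}\sum_i(\tilde y_i-y_i)D_A(a_i).$$

The functions $\rho_A$ are bounded by $Ch/t$. Rounding centers within their blocks shows that, for $|A|\le2K$, they satisfy the entropy bound in (A.1). So the first term has expected absolute supremum at most $C\Delta\sqrt{\log t}/t$.

For the second term, telescope $D_A(a_i)$ along the midpoints of the dyadic cubes between the block and the cell. At side length $s$ there are at most $Cs^{-p}$ cubes, and the coefficients are at most $Cs$. Also $\sum_i\mathrm{Var}\,\tilde y_i\le C\epsilon^2n$. By the Cauchy–Schwarz inequality, the expected absolute supremum is at most

$$\frac{C\epsilon}{\sqrt n}\sum_ss^{1-p/2}\le C\epsilon\,t^{p/2-1}\log(\ell t)\,\Delta\le C\Delta/t .$$

Consequently

$$E\sup_{|A|\le2K}|\tilde U(A)-FD_A|\le C\Delta\sqrt{\log t}/t.\tag{A.16}$$

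Now put a price $\lambda$ on centers. The minimum splits over the blocks:

$$\mathcal L(\lambda)=\min_A\{\tilde U(A)+\lambda|A|\}=\sum_Q\Phi_Q(\lambda,\tilde y_Q),$$

where $\tilde y_Q=(\tilde y_i)_{i\in Q}$ and the functions $\Phi_Q$ are known given $F'$. Let $V_k=\max_{0\le\lambda\le1}\{\mathcal L(\lambda)-\lambda k\}$. We claim that

$$\min\{\tilde U_{k+\lfloor\sqrt K\rfloor},\,1/2\}\le V_k\le\tilde U_k.\tag{A.17}$$

The upper bound is immediate. For the lower bound, consider the one-sided derivatives of the concave, piecewise linear function $\mathcal L$ at a maximizing $\lambda$. One of three cases occurs.

* We have $\lambda=0$, and some minimizer has $|A|\le k$. Then $V_k\ge\tilde U_k$.
* There are minimizers with $|A|\le k$ and with $|A|\ge k$. Changing one into the other a block at a time gives a minimizer with $k\le|A|\le k+\sqrt K$, and the bound follows.
* We have $\lambda=1$, and every minimizer has $|A|>k$. Since $\tilde y_i\ge-C\epsilon^2$, we have $\tilde U\ge-C\ell h$, and so $V_k\ge1/2$.

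*Step 4: the estimator.* Apply (A.15) to the $m$ counts in a block, with $g=\Phi_Q(\lambda,\cdot)$. This gives a statistic $\hat\Phi_Q(\lambda)$. Given $F'$, the differences $\hat\Phi_Q(\lambda)-\Phi_Q(\lambda,\tilde y_Q)$ are independent over blocks and have mean zero.

The function $\Phi_Q(\lambda,\cdot)$ is $(\ell h/n')$-Lipschitz in each coordinate. Also

$$\big|\phi((\sqrt y,0)+\zeta+w)-y\big|\le C\sqrt{1+y}\,(1+\|\zeta\|^2)(1+\|w\|^2).$$

Subtract $\Phi_Q(\lambda,y_Q)$ from both terms of the difference and use (A.14). The conditional $L^{12}$ norm of the difference is at most

$$C\,e^{Cm/\epsilon^2}\,\frac{\ell h}{n}\sum_{i\in Q}\sqrt{1+y_i}.$$

By (A.11) and the Cauchy–Schwarz inequality, the squares of these bounds sum to at most $K^{o(1)}h^2/n$.

Put $\hat{\mathcal L}=\sum_Q\hat\Phi_Q$. The Marcinkiewicz–Zygmund inequality gives $\|\hat{\mathcal L}(\lambda)-\mathcal L(\lambda)\|_{12}\le K^{o(1)}h/\sqrt n$ for each $\lambda$. On the grid $\mathcal G$ of multiples of $K^{-3}$ in $[0,1]$, therefore,

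$$E\max_{\lambda\in\mathcal G}|\hat{\mathcal L}(\lambda)-\mathcal L(\lambda)|\le K^{1/4+o(1)}h/\sqrt n=K^{-1/4+o(1)}\Delta.\tag{A.18}$$

The slopes of $\mathcal L(\lambda)-\lambda k$ are $O(K^{3/2})$. Restricting $\lambda$ to $\mathcal G$ thus changes $V_k$ by $O(K^{-3/2})=o(\Delta/t)$.

Let $\hat V_k$ be $\max_{\lambda\in\mathcal G}\{\hat{\mathcal L}(\lambda)-\lambda k\}$, truncated to $[0,4k^{-1/p}]$. Combine (A.12) with (A.16)–(A.18), noting that $W_k\le1/2$. Simultaneously for all $k$ in our range,

$$W_k-\Xi\le\hat V_k\le U_k+\Xi,\qquad E\,\Xi\le C\Delta\sqrt{\log t}/t,$$

where $\Xi\ge0$ does not depend on $k$.

Finally, let $\hat W_k$ be the average of $\hat V_k$ over the shift and the auxiliary randomization. By (A.13),

$$E\max_k|\hat W_k-W_k|\le C\Delta\sqrt{\log t}/t$$

uniformly over $\mathcal F_p$. Since $k^{1/p}\Delta\le\sqrt{K/n}$ and $\sqrt{\log t}/t=o((\log K)^{-\gamma/20})$, the theorem follows. □

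## REFERENCES

Bartlett, P. L., Linder, T. & Lugosi, G. (1998). "The minimax distortion redundancy in empirical quantizer design", *IEEE Transactions on Information Theory*, **44**, 1802-1813.

Ben-Sasson, E., Harsha, P. & Raskhodnikova, S. (2005). "Some 3CNF properties are hard to test", *SIAM Journal on Computing*, **35**, 1-21.

Cai, T. T. & Low, M. G. (2011). "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional", *Annals of Statistics*, **39**, 1012-1041.

Fan, J. (1991). "On the optimal rates of convergence for nonparametric deconvolution problems", *Annals of Statistics*, **19**, 1257-1272.

Fischer, A. (2011). "On the number of groups in clustering", *Statistics and Probability Letters*, **81**, 1771-1781.

Forney, G. D. (1966). *Concatenated Codes*, MIT Press.

Godichon-Baggioni, A. & Surendran, S. (2022). "A penalized criterion for selecting the number of clusters for K-medians", arXiv:2209.03597.

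Graf, S. & Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*, Springer.

Hochbaum, D. S. & Maass, W. (1985). "Approximation schemes for covering and packing problems in image processing and VLSI", *Journal of the ACM*, **32**, 130-136.

Jhun, M. & Jin, S. (2000). "On a modified k-spatial medians clustering", *Journal of the Korean Statistical Society*, **29**, 247-260.

Jiao, J., Han, Y. & Weissman, T. (2018). "Minimax estimation of the $L_1$ distance", *IEEE Transactions on Information Theory*, **64**, 6672-6706.

Krzanowski, W. J. & Lai, Y. T. (1988). "A criterion for determining the number of groups in a data set using sum-of-squares clustering", *Biometrics*, **44**, 23-34.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). "On estimation of the $L_r$ norm of a regression function", *Probability Theory and Related Fields*, **113**, 221-253.

Marriott, F. H. C. (1971). "Practical problems in a method of cluster analysis", *Biometrics*, **27**, 501-514.

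McColl, W. F. (1981). "Planar crossovers", *IEEE Transactions on Computers*, **C-30**, 223-225.

Megiddo, N. & Supowit, K. J. (1984). "On the complexity of some common geometric location problems", *SIAM Journal on Computing*, **13**, 182-196.

"Optimal rates for learning k-means", preprint, arXiv:2612.45100.

Shamir, A. (1979). "How to share a secret", *Communications of the ACM*, **22**, 612-613.

Valiant, G. & Valiant, P. (2017). "Estimating the unseen: improved estimators for entropy and other properties", *Journal of the ACM*, **64**, Article 37.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer.
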